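# Arbitrarily high order for weak adjoints of BDF methods of order at most four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beigel, Mommer, Wirsching and Bock turn the discrete adjoints of a backward differentiation formula (BDF) method into a step function that approximates the weak adjoint. They observe that it converges faster at the final time than their theory predicts. We ask how far this effect can be pushed by choosing stepsizes and orders. For $N$ steps of order at most $K$ on any grid, the moduli of the adjoint-weighted local errors of a linear test problem sum to at least $c_KN^{-K}$. For $K\le2$ this bounds the error itself, so the observed second order is optimal. For $K=4$ there is no order barrier. For every $p$ there is a periodic, problem-independent sequence of BDF steps of order at most four, with positive stepsizes within a factor $7$ of each other, that gives order $p$ at the ends of the periods. This holds for the solution and the weak adjoint of every smooth problem. With orders up to six, the factor $7$ can be replaced by $1+\varepsilon$. Interpolation then yields order $p$ in total variation. The proof is an existence proof, the sequences contain jumps in the order, and the period and error constants depend on $p$ and $\varepsilon$.

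## 1 Introduction

Let $y$ solve the initial value problem

$$\dot y=f(t,y),\qquad y(t_s)=y_s,\qquad t\in[t_s,t_f],\tag{1}$$

and let $J(y(t_f))$ be the quantity of interest. Throughout, $f$ and $J$ are $C^\infty$. The adjoint $\lambda$ and the *weak adjoint* $\Lambda$ are given by

$$\dot\lambda=-f_y(t,y)^{\mathsf T}\lambda,\qquad \lambda(t_f)=J'(y(t_f))^{\mathsf T},\qquad \Lambda(t)=\int_{t_s}^t\lambda(s)\,ds .$$

Reverse differentiation of a variable-order variable-stepsize BDF method produces discrete adjoints $\lambda_n$ that are in general inconsistent with $\lambda$ [11]. Beigel, Mommer, Wirsching and Bock [2] identified the products of these values with the stepsizes as the jumps of a Petrov–Galerkin approximation $\Lambda^h$ of $\Lambda$. Their analysis gives first order for non-adaptive schemes. In their experiment with BDF2, however, $\Lambda^h(t_f)$ converges with second order. They suggest cancellation as a possible cause and ask for a closer investigation. Their framework was later used for goal-oriented error estimation [9].

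Cancellation of local errors has been exploited in other methods. Donelson and Hansen [5] pass Dahlquist's barrier by cycling through specially designed multistep formulas. Quasi-consistent methods [12] and error inhibiting schemes [4] gain one order over their truncation error. These constructions design the coefficients of the method. Compositions of a fixed one-step method reach every order, but they use negative steps [13]. To our knowledge it was not known that positive stepsizes and order selection alone can raise the order of BDF methods without bound.

We prove the following for schemes with $N$ steps of order at most $K$.

* **Without cancellation the order is at most $K$.** On a linear test problem, the moduli of the contributions to the error of $\Lambda^h(t_f)$ sum to at least $c_KN^{-K}$ on every grid. For $K\le2$ all contributions have the same sign (Theorem 1).
* **With $K=4$ every order is attained.** For each $p$ there is a finite block of BDF steps that has order $p$ as a one-step method. Its stepsizes differ by a factor of at most $7$, or at most $1+\varepsilon$ if $K=6$ (Theorem 2).
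* **The adjoints inherit this order.** When the block is repeated, $\Lambda^h$ has order $p$ at the block ends, and so does one discrete adjoint per block. An interpolant of $\Lambda^h$ has order $p$ in total variation (Theorem 3).

Changes of stepsize or order are known to be able to destabilize multistep methods [6, 7]. We use this instability inside a block to amplify selected local errors until they cancel the others. Treating order conditions as a controllability problem follows Beauchard, Busnot Laurent and Marbach [1], who do so for splitting methods. Enlarging a semigroup by its limits is the saturation technique of control theory [10].

Section 2 recalls the discrete adjoint scheme. Section 3 contains the lower bounds and Section 4 the construction. Section 5 proves convergence of the adjoints.

## 2 BDF methods and their discrete adjoints

Take a grid $t_s=t_0<\dots<t_N=t_f$ with $h_n=t_{n+1}-t_n$, and orders $1\le k_n\le n+1$. The BDF method is

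$$y_0=y_s,\qquad \sum_{i=0}^{k_n}\alpha_i^{(n)}y_{n+1-i}=h_nf(t_{n+1},y_{n+1}).\tag{2}$$

The left-hand side is $h_n$ times the derivative at $t_{n+1}$ of the polynomial interpolating $y_{n+1-k_n},\dots,y_{n+1}$. Put $\alpha_i^{(n)}=0$ for $i>k_n$. The discrete adjoints of [2] solve

$$\sum_{i=0}^{N-n}\alpha_i^{(n-1+i)}\lambda_{n+i}-h_{n-1}f_y(t_n,y_n)^{\mathsf T}\lambda_n=\begin{cases}J'(y_N)^{\mathsf T},&n=N,\\0,&1\le n<N,\end{cases}\tag{3}$$

and

$$\Lambda^h(t)=\sum_{n\ge1,\ t_n\le t}h_{n-1}\lambda_n .$$

We use the usual duality between (3) and the linearization of (2).

**Lemma 1.** *Let $w_0,\dots,w_N$ satisfy*

$$\sum_i\alpha_i^{(n)}w_{n+1-i}=h_n\big[f_y(t_{n+1},y_{n+1})w_{n+1}+g_{n+1}\big].$$

*If $w_0=0$, or if $k_n\le n$ for all $n\ge1$, then*

$$J'(y_N)w_N=\lambda_1^{\mathsf T}w_0+\sum_{n=1}^Nh_{n-1}\lambda_n^{\mathsf T}g_n .$$

*Proof.* Multiply the $n$th equation by $\lambda_{n+1}^{\mathsf T}$, sum, and collect the coefficients of $w_1,\dots,w_N$ by (3). If $k_n\le n$ for $n\ge1$, then $w_0$ occurs only in the first equation, with coefficient $-1$. ∎

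Taking $g_n$ constant shows that $\Lambda^h(t_f)$ is the gradient of $J(y_N)$ with respect to a constant added to $f$. It therefore converges with the order that the scheme has on (1) together with its variational equation. This accounts for the second order seen in [2].

## 3 Lower bounds on arbitrary grids

### 3.1 The entire time interval

Fix one component of $\Lambda$ and $\Lambda^h$. The measure $d\Lambda^h$ is atomic and $d\Lambda$ is absolutely continuous. Moreover, $\Lambda^h$ is constant on each of the $N$ intervals $[t_n,t_{n+1})$. Hence

$$\|\Lambda^h-\Lambda\|_{TV}=\|\Lambda^h\|_{TV}+\|\Lambda\|_{TV},\qquad \|\Lambda^h-\Lambda\|_\infty\ge\frac{\max\Lambda-\min\Lambda}{2N}.\tag{4}$$

In particular, the convergence in total variation stated in Section 6.2 of the arXiv version of [2] cannot hold unless $\lambda=0$. The quadrature estimate used there is not uniform over the unit ball of $C^0$. By (4), an order higher than one can only be sought at selected points, in weaker norms, or after post-processing.

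### 3.2 The final time

Fix $K\ge1$ and consider on $[0,1]$ the problem

$$\dot y^{(1)}=0,\qquad \dot y^{(2)}=(K+1)t^{K-1}y^{(1)},\qquad J(y)=y^{(2)}.\tag{5}$$

The components of its weak adjoint satisfy $\Lambda_1(1)=1$ and $\Lambda_2(t)=t$. Let $\omega_n$ be the jump of $\Lambda_2^h$ at $t_n$. For a smooth scalar function $v$, let $(Dv)_n$ be the BDF approximation of $\dot v(t_n)$, and let $\delta_n(v)=\dot v(t_n)-(Dv)_n$.

**Theorem 1.** *Let $u(t)=t^{K+1}$. There is $c_K>0$ such that, for problem (5) on every grid and for all orders $k_n\le K$,*

$$\Lambda^h_1(1)-\Lambda_1(1)=\sum_{n=1}^N\omega_n\delta_n(u),\qquad \delta_n(u)>0,\qquad \sum_{n=1}^N|\omega_n|\,\delta_n(u)\ge c_KN^{-K}.$$

*Thus the error is at least $c_KN^{-K}$ whenever $\Lambda_2^h$ is nondecreasing. This is always the case for $K\le2$.*

*Proof.* Lemma 1 with $g_n=(0,(Dv)_n)^{\mathsf T}$ and $w_0=0$ gives

$$\sum_n\omega_n(Dv)_n=v(1)-v(0)\tag{6}$$

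for every grid function $v$. For $g_n=(1,0)^{\mathsf T}$ and $w_0=0$ we have $w^{(1)}_n=t_n$ and $(Dw^{(2)})_n=\dot u(t_n)$. So

$$\Lambda_1^h(1)=w_N^{(2)}=\sum_n\omega_n\dot u(t_n).$$

Subtracting (6) for $v=u$ gives the error formula.

Write $k=k_{n-1}$. The interpolation error formula gives

$$\delta_n(v)=\pi_n\,v[t_n,t_n,t_{n-1},\dots,t_{n-k}],\qquad \pi_n=\prod_{j=1}^k(t_n-t_{n-j}).$$

For $v=u$ the divided difference is the sum of all monomials of degree $K-k$ in its arguments. Therefore $\delta_n(u)\ge\pi_nt_n^{K-k}>0$.

Fix a smooth function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $1\le m\le N$ put $h=h_{m-1}$ and $v(t)=\chi((t-t_{m-1})/h)$. The derivative of $v$ vanishes at all nodes, so (6) reads $1=-\sum_n\omega_n\delta_n(v)$. Only the indices $m\le n\le m+K-1$ contribute. For these $t_n\ge h$, and hence

$$|\delta_n(v)|\le C\pi_nh^{-k-1}\le Ch^{-K-1}\delta_n(u),$$

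where $C$ depends only on $K$. Thus

$$h_{m-1}^{K+1}\le C\sum_{m\le n\le\min(m+K-1,N)}|\omega_n|\delta_n(u).$$

Sum over $m$ and use $\sum_mh_{m-1}^{K+1}\ge N^{-K}$. This gives the bound with $c_K=1/(CK)$.

Finally, let $K\le2$ and apply (6) to the indicator $v$ of $[t_m,1]$. Then $(Dv)_m>0$ and $(Dv)_{m+1}=-\alpha_2^{(m)}/h_m\le0$, and all other terms vanish. The term with index $m+1$ is absent for $m=N$. Backward induction gives $\omega_m>0$. ∎

## 4 Blocks of BDF steps of arbitrary order

### 4.1 Blocks and order conditions

A *block* is a sequence of relative stepsizes $\eta_0,\dots,\eta_{\nu-1}>0$ with sum one, together with orders $k_0=1$ and $1\le k_i\le i$ for $i\ge1$. Running (2) with stepsizes $H\eta_i$ defines a one-step method $\Psi_H$.

Since each formula is exact for linear functions, $\Psi_H$ is a diagonally implicit Runge–Kutta method whose nodes are the row sums of its matrix. We consider two classes of blocks, where $\varepsilon>0$ is arbitrary:

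* **Class I:** $k_i\le4$ and $\max\eta_i\le7\min\eta_i$.
* **Class II:** $k_i\le6$ and $\max\eta_i\le(1+\varepsilon)\min\eta_i$.

We state the main theorem now and prove it at the end of the section.

**Theorem 2.** *For every $p\ge2$, each of the two classes contains a block of order at least $p$. More generally, the elementary weights of the block for all rooted trees with $2,\dots,p$ vertices can be prescribed arbitrarily.*

Let $\mathcal T$ be the set of rooted trees with at most $p$ vertices, let $d=|\mathcal T|$, and let $|\tau|$ be the number of vertices of $\tau$. We use Butcher's system $\dot y=f(y)$ on $\mathbb R^d$, defined by

$$f_\bullet(y)=1,\qquad f_\tau(y)=y_{\tau_1}\cdots y_{\tau_m}\quad\text{for }\tau=[\tau_1,\dots,\tau_m].\tag{7}$$

Denote its flow by $\varphi_t$. For this system the components of $\Psi_1(0)$ are the elementary weights. Butcher's order theorem says that the method has order at least $p$ for all smooth problems if and only if $\Psi_1(0)=\varphi_1(0)$; see [3] or [8, Sect. II.2]. We must therefore show that $\Psi_1(0)$ can be any point with $y_\bullet=1$.

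System (7) is triangular: $f_\tau$ depends only on components with fewer vertices. Consequently $\varphi_t(y)$ is polynomial in $(t,y)$, and all implicit BDF equations are uniquely solvable.

### 4.2 Cycles and their linear parts

Fix one of the two classes. In class I put $\rho=7/6$ and allow relative stepsizes in $[1/6,\rho]$. In class II put $\rho=\sqrt{1+\varepsilon}$ and allow relative stepsizes in $[1/\rho,\rho]$.

A *cycle* $C$ is a sequence of allowed relative stepsizes $r_1,\dots,r_n$ and allowed orders $k_1,\dots,k_n$ with $r_n=1$ and $k_i\le i+1$. Given two values $y_{-1},y_0$ a time $h$ apart, its $i$th step has size $r_ih$ and computes $y_i$. This defines a map

$$C_h:\ (y,P)=(y_0,\ y_0-y_{-1})\ \longmapsto\ (y_n,\ y_n-y_{n-1}).$$

For (7) it is polynomial in $(h,y,P)$, with coefficients continuous in the $r_i$. A concatenation of cycles is a cycle. We write $C'C$ for $C$ followed by $C'$.

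At $h=0$, or equivalently for $f=0$, a cycle acts by its *linear part*

$$L_{a,b}(y,P)=(y+bP,\ aP),\qquad L_{a',b'}L_{a,b}=L_{a'a,\ b+ab'} .$$

To compute it, take $f=0$ and set $\Delta_i=y_i-y_{i-1}$ with $\Delta_0=1$. Then $a=\Delta_n$ and $b=\Delta_1+\dots+\Delta_n$. We call $a$ the *multiplier*, and we call the maps $L_{1,b}$ *shears*.

Two short cycles will be used repeatedly.

* The cycle $A_r$, for $1/\rho\le r\le\rho$, has stepsizes $(r,1)$ and orders $(2,2)$. A BDF2 step with stepsize ratio $r$ multiplies the increment by $r^2/(1+2r)$. With $x=r+1/r$ this gives
$$a=\frac1{5+2x},\qquad b=\frac{r^2}{1+2r}+\frac1{5+2x}.\tag{8}$$
* The cycle $B$ has stepsizes $(1,1)$ and orders $(1,3)$. Here $\Delta_1=0$ and $11\Delta_2-7\Delta_1+2\Delta_0=0$, so $a=b=-2/11$.

The next lemma is the only place where orders above three are needed.

**Lemma 2.** *There is a cycle with multiplier $a>1$.*

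*Proof.* It suffices to find $|a|>1$, since the cycle can be repeated. An Euler step always gives the increment zero.

*Class I.* Take the stepsizes $(\frac16,\frac16,\frac16,1)$ with orders $(2,1,1,4)$. Follow them by $j$ copies of the same stepsizes with orders $(4,1,1,4)$. Rescale time by $6$.

A long step of order four has the nodes $-3,-2,-1,0,6$ and the preceding increments $(\Delta,0,0)$. Its increment $\Delta'$ satisfies

$$\Big(\frac16+\frac17+\frac18+\frac19\Big)\Delta'=\frac{8\cdot7\cdot6}{1\cdot2\cdot3\cdot9}\,\Delta,\qquad\text{so}\quad \Delta'=\frac{3136}{275}\Delta .$$

A short step of order four has the nodes $-8,-7,-6,0,1$ and the preceding increments $(0,0,\Delta)$. Its increment satisfies

$$\Big(1+\frac17+\frac18+\frac19\Big)(\Delta+\Delta')=\frac{9\cdot8\cdot7}{8\cdot7\cdot6}\,\Delta,\qquad\text{so}\quad \Delta'=\frac{61}{695}\Delta .$$

The first four steps have a nonzero multiplier. Each further group of four multiplies it by $191296/191125>1$. Take $j$ large.

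*Class II.* Take unit stepsizes and the orders $(1,1,1,1,6,1,6,\dots,1,6)$. A step of order six reads

$$147\Delta_i=213\Delta_{i-1}-237\Delta_{i-2}+163\Delta_{i-3}-62\Delta_{i-4}+10\Delta_{i-5}.$$

Thus $\Delta_3=0$, $\Delta_5=10/147$, and $147\Delta_i+237\Delta_{i-2}+62\Delta_{i-4}=0$ for odd $i\ge7$. The polynomial $147z^2+237z+62$ is negative at $z=-1$, so it has one root below $-1$ and one above. Since $\Delta_3=0\ne\Delta_5$, both roots contribute. The increments are therefore unbounded. ∎

**Lemma 3.** *Every $L_{a,b}$ with $a\neq0$ is the linear part of a cycle. There are also $\theta_0>0$ and cycles $R(\theta)$, $|\theta|\le\theta_0$, with fixed orders and stepsizes continuous in $\theta$, whose linear parts have $b=\theta$.*

*Proof.* The logarithms of the positive multipliers form an additive semigroup. By (8) it contains an interval $[\alpha,\beta]$ with $\alpha<\beta<0$. By Lemma 2 it contains some $\zeta>0$. Given $\xi\in\mathbb R$, choose $n$ with $n\beta\le\xi$ and $n(\beta-\alpha)\ge\zeta$. Then $\xi-j\zeta\in[n\alpha,n\beta]$ for some integer $j\ge0$. So every positive number is a multiplier. Using $B$, so is every negative number.

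Let $\mathcal L$ be the semigroup of linear parts with $a\ne0$. It contains some $L_{-1,c}$. Since

$$L_{-1,c}L_{1,b}L_{-1,c}=L_{1,-b},$$

every shear in $\mathcal L$ is invertible in $\mathcal L$. Any element of $\mathcal L$, multiplied by one with the reciprocal multiplier, is a shear. Hence $\mathcal L$ is a group.

The linear parts $L_{1/9,\,4/9}$ of $A_1$ and $L_{-2/11,\,-2/11}$ of $B$ do not commute. Their commutator is a shear $L_{1,b}$ with $b\ne0$. Now $L_{a,c}^{-1}L_{1,b}L_{a,c}=L_{1,ab}$ yields all shears. This proves the first assertion.

The function $b$ in (8) has value $4/9$ and derivative $4/9$ at $r=1$. For the second assertion, precede $A_r$ by a fixed cycle with linear part $L_{1,-4/9}$, and use $\theta=b(r)-4/9$ as the parameter near $r=1$. ∎

Call a cycle *neutral* if its linear part is the identity. Let $\ell(C)=\sum_ir_i$. At $h=0$ the intermediate values of a cycle have the form $y+c_iP$. Differentiating the BDF equations with respect to $h$ shows that a neutral cycle satisfies $C_h=\mathrm{id}+hV+O(h^2)$, where

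$$V(y,P)=\Big(\sum_iu_if(y+c_iP),\ \sum_iv_if(y+c_iP)\Big).\tag{9}$$

The numbers $u_i,v_i,c_i$ do not depend on $f$. Exactness for constant $f$ gives $\sum u_i=\ell(C)$ and $\sum v_i=0$. Define

$$\kappa(C)=\frac1{\ell(C)}\sum_iv_ic_i .$$

**Lemma 4.** *There are two neutral cycles with different values of $\kappa$.*

*Proof.* For the scalar equation $\dot y=y$, the map $C_h$ is a $2\times2$ matrix. For cycles with nonzero multiplier put

$$\gamma(C)=\frac{d}{dh}\log|\det C_h|\,\Big|_{h=0}.$$

Both $\gamma$ and $\ell$ are additive under concatenation. For a neutral cycle, $\gamma$ is the trace of (9), which equals $(1+\kappa)\ell$.

Suppose that $1+\kappa$ has the same value $c$ for all neutral cycles. Then $\psi=\gamma-c\ell$ is additive and vanishes on neutral cycles. By Lemma 3, two cycles with the same linear part are made neutral by the same third cycle. So $\psi$ defines a homomorphism $\mathcal L\to\mathbb R$. Every shear is a commutator, and therefore $\psi$ depends only on the multiplier.

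A BDF2 step of size $r_ih$ has determinant $\alpha_2/(\alpha_0-r_ih)$. For the two steps of $A_r$, the coefficient $\alpha_0$ equals $(1+2r)/(1+r)$ and $(2+r)/(1+r)$. Hence

$$\gamma(A_r)=\frac{r(1+r)}{1+2r}+\frac{1+r}{2+r},\qquad \psi(A_r)=(1+r)\Big(\frac{x+4}{2x+5}-c\Big).$$

The cycles $A_r$ and $A_{1/r}$ have the same $x$ and the same multiplier. Thus $(x+4)/(2x+5)=c$ for all $1<r\le\rho$, which is impossible. ∎

### 4.3 Limits of cycles

For the rest of Section 4, $f$ is the field (7). Let $\mathcal S$ be the set of continuous maps $G:\mathbb R^{2d}\to\mathbb R^{2d}$ for which there are cycles $C^{(m)}$ with

$$C^{(m)}_h\to G\quad\text{locally uniformly},\qquad h=2^{-m},\quad m\to\infty .$$

This set is closed under composition and, by a diagonal argument, under locally uniform limits. By Lemma 3 it contains all shears and all scalings $S_a=L_{a,0}$ with $a\ne0$.

**Lemma 5.** *For two different values of $\kappa$, the set $\mathcal S$ contains the flow maps $\exp(tW_\kappa)$, $t>0$, of*

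$$W_\kappa(y,P)=\big(f(y),\ \kappa f'(y)P\big).$$

*Proof.* Let $C$ be neutral. The field $V$ in (9) is polynomial and triangular, so its flow exists for all times. The map $C_h$ is a consistent one-step method for $V$. Hence $(C_h)^{\lceil t/h\rceil}\to\exp(tV)$ locally uniformly, and $\exp(tV)\in\mathcal S$.

The map $S_{1/s}\exp(tV)S_s\in\mathcal S$ is the flow of

$$\Big(\sum_iu_if(y+sc_iP),\ s^{-1}\sum_iv_if(y+sc_iP)\Big).$$

As $s\to0$, these polynomial fields converge coefficientwise to $\ell(C)W_{\kappa(C)}$, and their flows converge locally uniformly. Lemma 4 supplies two values of $\kappa$. ∎

For a polynomial vector field $X$ on $\mathbb R^d$ define

$$G_X(y,P)=(y,\ P+X(y)),\qquad \mathcal X=\{X: G_X\in\mathcal S\}.$$

Since $G_{X+Y}=G_XG_Y$ and $G_{aX}=S_aG_XS_{1/a}$, the set $\mathcal X$ is a vector space. We obtain a first nonzero element by amplifying the local error of an Euler step.

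**Lemma 6.** *The field $F=f'f$ belongs to $\mathcal X$.*

*Proof.* Replace $P$ by $Q=P-y+\varphi_{-h}(y)$. This change of variables tends to the identity as $h\to0$. The condition $Q=0$ means that the two input values lie on an exact solution.

In that case the defect of an Euler step is a multiple of $h^2F(y)$ up to $O(h^3)$, and the defect of any other step is $O(h^3)$. The errors of the computed values are therefore $e_ih^2F(y)+O(h^3)$ with constants $e_i$. Since all maps are polynomial, a fixed cycle acts on bounded sets by

$$(y,Q)\mapsto\Big(y+bQ+O(h),\ \ aQ+\sigma h^2F(y)+O\big(h|Q|+h^3\big)\Big),\tag{10}$$

where $\sigma=e_n-e_{n-1}$. Under concatenation, $\sigma(C'C)=\sigma(C')+a(C')\sigma(C)$.

We have $\sigma(A_1)=0$. For $B$ we find $e_1=1/2$ and $e_2=\frac{18}{11}e_1$, so $\sigma(B)=7/22$. Thus $A_1B$ and $BA_1$ have equal multipliers and different values of $\sigma$. Follow both by the same cycle with the reciprocal multiplier. At least one of the results, say $Z$, has $a(Z)=1$ and $\sigma(Z)\ne0$.

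Choose cycles $C_-$ and $C_+$ with linear parts $S_{1/2}$ and $S_2$. For $h=2^{-m}$ and $\iota\in\{0,1\}$ consider

$$C_+^{2m}\,Z^{\iota}\,C_-^{2m}.$$

Let $(y_j,Q_j)$ be the state after $j$ factors, and let $\sigma_j$ belong to the $j$th factor. Let $a_j\in[h^2,1]$ be the product of the first $j$ multipliers, and put $q_j=Q_j/a_j$. As long as $(y_j,q_j)$ stays in a fixed bounded set, (10) gives

$$y_{j+1}=y_j+O(h),\qquad q_{j+1}=q_j+\sigma_{j+1}\frac{h^2}{a_{j+1}}F(y_j)+O(h).$$

For the first equation, note that $b=0$ except in $Z$, where $Q_j=h^2q_j$.

There are at most $4m+1$ factors, $mh\to0$, and $\sum_{j\ge1}h^2/a_j\le4$. By induction on $j$, the states stay bounded for large $m$, uniformly for bounded initial data, and $y_j=y_0+O(mh)$. The last $a_j$ equals one. Summing the two geometric series shows that the maps converge to $G_{cF}$ with

$$c=2\sigma(C_-)+\iota\,\sigma(Z)+\sigma(C_+).$$

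This is nonzero for at least one choice of $\iota$. ∎

Let $X_\tau$ be the elementary differentials, defined by $X_\bullet=f$ and $X_{[\tau_1,\dots,\tau_m]}=f^{(m)}(X_{\tau_1},\dots,X_{\tau_m})$.

**Lemma 7.** *$X_\tau\in\mathcal X$ for every $\tau\ne\bullet$.*

*Proof.* Let $X\in\mathcal X$, $b\in\mathbb R$ and $\Gamma=L_{1,b}G_X$. Both $\Gamma$ and $\Gamma^{-1}=G_{-X}L_{1,-b}$ belong to $\mathcal S$. With $\kappa$ as in Lemma 5 and $s>0$, so does

$$\Gamma^{-1}\exp(sW_\kappa)\Gamma=\mathrm{id}+s(U_1,U_2)+O(s^2).$$

Precede this map by $S_s$ and follow it by $S_{1/s}$. As $s\to0$ the result tends to $(y,P)\mapsto(y,P+U_2(y,0))$. Hence $U_2(\cdot,0)\in\mathcal X$. Since $\Gamma(y,0)=(y+bX,X)$, the chain rule gives

$$U_2(y,0)=\kappa\,(I+bX')f'(y+bX)X-X'f(y+bX),$$

where $X$ and $X'$ are evaluated at $y$. Two values of $\kappa$ are available, so

$$X'f(y+bX)\in\mathcal X,\qquad (I+bX')f'(y+bX)X\in\mathcal X .$$

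Both expressions are polynomial in $b$, and their coefficients therefore lie in $\mathcal X$. The first gives $X'f^{(m)}(X,\dots,X)\in\mathcal X$ for all $m\ge0$. The constant coefficient of the second is $f'X$. Its coefficient of $b^m$, $m\ge1$, is

$$\frac1{m!}f^{(m+1)}(X,\dots,X)+\frac1{(m-1)!}X'f^{(m)}(X,\dots,X).$$

Thus $f^{(m)}(X,\dots,X)\in\mathcal X$ for all $m\ge1$. By polarization, $\mathcal X$ is closed under

$$X\mapsto X'f\qquad\text{and}\qquad (X_1,\dots,X_m)\mapsto f^{(m)}(X_1,\dots,X_m),\quad m\ge1.\tag{11}$$

Write $f^{\times j}$ for $j$ arguments equal to $f$. We claim that

$$Y=f^{(j+m)}(f^{\times j},X_1,\dots,X_m)\in\mathcal X$$

whenever $j+m\ge1$ and all $X_i\in\mathcal X$. We use induction on $j$. The case $j=0$ is (11), and the case $(j,m)=(1,0)$ is Lemma 6. All other cases follow from (11) and

$$f^{(j+m+1)}(f^{\times(j+1)},X_1,\dots,X_m)=Y'f-j\,f^{(j+m)}(f^{\times(j-1)},F,X_1,\dots,X_m)-\sum_{i=1}^mf^{(j+m)}(f^{\times j},X_1,\dots,X_i'f,\dots,X_m).$$

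The lemma now follows from the claim by induction on $|\tau|$. ∎

### 4.4 Solving the order conditions exactly

*Proof of Theorem 2.* Give the variable $y_\vartheta$ the weight $|\vartheta|$. Induction on $\tau$ in (7) shows two facts:

* The component $\vartheta$ of $X_\tau$ is homogeneous of weight $|\vartheta|-|\tau|$, and it vanishes if this number is negative.
* $X_\tau(0)$ is a positive multiple of the unit vector with index $\tau$.

Order the trees in $\mathcal T\setminus\{\bullet\}$ arbitrarily. For $\theta=(\theta_\tau)\in\mathbb R^{d-1}$ put

$$\Theta(\theta)=\Big(\varphi_1\circ\prod_{\tau\ne\bullet}(\mathrm{id}+\theta_\tau X_\tau)\Big)(0),$$

where the product means composition. Then $\Theta_\bullet=1$. Every other component $\Theta_\tau$ is a positive multiple of $\theta_\tau$ plus a polynomial in the parameters of trees with fewer vertices. So $\Theta$ is a homeomorphism onto the hyperplane $y_\bullet=1$. Let $\Theta(\theta^*)$ be the prescribed vector of elementary weights, and let $\mathcal B$ be the closed unit ball about $\theta^*$.

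Choose $c>0$ with $|\theta_\tau|/c\le\theta_0$ on $\mathcal B$ for all $\tau$. Let $E$ be the cycle consisting of one Euler step. Its linear part is $(y,P)\mapsto(y,0)$. For $h=2^{-m}$, concatenate the following cycles:

1. First take $E$.
2. For each $\tau\neq\bullet$ in turn, take $E$, then the $m$th cycle approximating $G_{cX_\tau}$ from Lemma 7, then $R(\theta_\tau/c)$.
3. Finally take the $m$th cycle approximating $\exp(W_\kappa)$ from Lemma 5.

In the limit, each group in item 2 maps $y$ to $y+\theta_\tau X_\tau(y)$, whatever the incoming $P$. Item 3 maps $y$ to $\varphi_1(y)$. Only the cycles $R$ depend on $\theta$, and they converge to their linear parts uniformly in $\theta$. Starting from $y=0$, the final value $\Theta_m(\theta)$ is therefore continuous in $\theta$ and converges to $\Theta(\theta)$ uniformly on $\mathcal B$.

The component $\bullet$ of $\Theta_m(\theta)$ is the total length $T_m(\theta)$ of all steps, so $T_m\to1$ uniformly. Divide all stepsizes by $T_m(\theta)$. The first two steps are Euler steps, and no step after the first uses the initial value. We thus obtain a block of the chosen class. By homogeneity, its elementary weights are

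$$\widehat\Theta_{m,\tau}(\theta)=\Theta_{m,\tau}(\theta)/T_m(\theta)^{|\tau|}.$$

The maps $\widehat\Theta_m$ are continuous, take values in the hyperplane $y_\bullet=1$, and converge to $\Theta$ uniformly on $\mathcal B$. For large $m$, the continuous map

$$\theta\mapsto\theta^*+\theta-\Theta^{-1}\big(\widehat\Theta_m(\theta)\big)$$

therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. At this point $\widehat\Theta_m(\theta)=\Theta(\theta^*)$. ∎

## 5 Convergence of classical and weak adjoints

Fix a block of order $p$ with $\nu$ steps, and repeat it $M$ times. Put $H=(t_f-t_s)/M$, $T_j=t_s+jH$ and $N=\nu M$. This is a self-starting scheme of the form (2). For small $H$ we take the locally unique solutions of its implicit equations.

The scheme is zero-stable. For $f=0$, a perturbation grows by a bounded factor within its own block and then stays constant.

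For $M\ge p$ define a continuous function $\widetilde\Lambda^h$ as follows. On $[T_j,T_{j+1}]$ it is the polynomial of degree at most $p$ that interpolates $\Lambda^h$ at $p+1$ consecutive block ends, including $T_j$ and $T_{j+1}$.

**Theorem 3.** *For every smooth problem (1), as $M\to\infty$ and uniformly in $j$,*

$$y_{j\nu}-y(T_j)=O(N^{-p}),\qquad \Lambda^h(T_j)-\Lambda(T_j)=O(N^{-p})\qquad(0\le j\le M),$$

$$\lambda_{j\nu+1}-\lambda(T_j)=O(N^{-p})\qquad(0\le j<M).$$

*All discrete adjoints are uniformly bounded, and*

$$\|\Lambda^h-\Lambda\|_\infty=O(N^{-1}),\qquad \|\widetilde\Lambda^h-\Lambda\|_{TV}=O(N^{-p}).$$

*The constants depend on the problem and on the block.*

*Proof.* The first estimate is the convergence theorem for a Runge–Kutta method of order $p$.

On $[T_j,T_{j+1}]$ append to (1) the matrix equations

$$\dot Y=f_yY,\quad Y(T_j)=I,\qquad \dot Z=f_yZ+I,\quad Z(T_j)=0 .$$

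Let $Y_j=I+O(H)$ and $Z_j=O(H)$ be their final values along the exact solution. Then

$$\lambda(T_j)=Y_j^{\mathsf T}\lambda(T_{j+1}),\qquad \Lambda(T_{j+1})-\Lambda(T_j)=Z_j^{\mathsf T}\lambda(T_{j+1}).\tag{12}$$

Let $Y_j^h$ and $Z_j^h$ be the derivatives of the result of the block with respect to its initial value $y_{j\nu}$ and to a constant added to $f$. They are the values computed by the block for the extended system. Its local error is $O(H^{p+1})$. Replacing the initial value $y_{j\nu}$ by $y(T_j)$ changes the exact final values of $Y$ and $Z$ by $O(H\cdot H^p)$. Hence

$$Y_j^h=Y_j+O(H^{p+1}),\qquad Z_j^h=Z_j+O(H^{p+1}).$$

Let $\mu_j$ be the gradient of $J(y_N)$ with respect to $y_{j\nu}$. Then $\mu_M=J'(y_N)^{\mathsf T}$ and $\mu_j=(Y_j^h)^{\mathsf T}\mu_{j+1}$. Comparison with (12) and the discrete Gronwall inequality give $\mu_j=\lambda(T_j)+O(H^p)$.

By (3), the scheme started at $T_j$ has the discrete adjoints $\lambda_{j\nu+1},\dots,\lambda_N$. Lemma 1 applied to this scheme shows that $\mu_j=\lambda_{j\nu+1}$ for $j<M$.

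Next apply Lemma 1 with $g_n$ constant at the nodes in $(T_j,T_{j+1}]$ and zero elsewhere. This gives

$$\Lambda^h(T_{j+1})-\Lambda^h(T_j)=(Z_j^h)^{\mathsf T}\mu_{j+1}=\Lambda(T_{j+1})-\Lambda(T_j)+O(H^{p+1}).\tag{13}$$

Summation proves the estimate at the block ends.

A unit forcing at a single node changes the result of the linearized block by $O(H)$. So Lemma 1 gives $h_{n-1}\lambda_n=O(H)$. The block is fixed, hence $\lambda_n=O(1)$, and the uniform estimate for $\Lambda^h$ follows.

Finally, the derivative of the interpolant of the exact values $\Lambda(T_i)$ differs from $\lambda$ by $O(H^p)$. By (13), the data errors on each interpolation stencil equal a constant plus $O(H^{p+1})$. They therefore change this derivative by $O(H^p)$. Integrating over $[t_s,t_f]$ gives the estimate in total variation. ∎

**Remark.** Let $K\in\{4,6\}$ be the order bound of the class, and let $p>K$. By Theorem 1, some jumps $\omega_n$ of $\Lambda_2^h$ in problem (5) must be negative, although $\Lambda_2(t)=t$. For the problem $\dot u=(K+1)t^K$, the error at the final time is $\sum\omega_n\delta_n(u)=O(N^{-p})$, whereas $\sum|\omega_n\delta_n(u)|\ge c_KN^{-K}$. An error bound that adds the moduli of the adjoint-weighted local errors can thus overestimate the error by any prescribed power of $N$, even for zero-stable schemes on quasi-uniform grids.

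## 6 Summary and outlook

With formulas of order at most two, no choice of grids and orders gives a general convergence order above two for the weak adjoint at the final time. With formulas of order at most four, every order is attained on suitable periodic grids. Interpolation between the block ends carries this order over to the total variation norm, in which the step function itself does not converge.

The blocks show what BDF schemes can achieve in principle and are not proposed as practical integrators. We have no useful bounds on their length or on their internal amplification of rounding errors. They change the order by more than one between steps, and no estimate is claimed uniformly in the stiffness.

Two questions remain open here. One is the highest order attainable with formulas of order at most three. The other is whether every order can be reached with a single BDF formula by varying only the stepsize.

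## References

1. K. Beauchard, A. Busnot Laurent, F. Marbach: Control theory and splitting methods. arXiv:2407.02127.
2. D. Beigel, M. S. Mommer, L. Wirsching, H. G. Bock: Approximation of weak adjoints by reverse automatic differentiation of BDF methods. Numer. Math. 126, 383–412 (2014). Statements cited here refer to the version of September 2011, arXiv:1109.3061.
3. J. C. Butcher: Numerical Methods for Ordinary Differential Equations, 2nd edn. Wiley (2008).
4. A. Ditkowski, S. Gottlieb: Error inhibiting block one-step schemes for ordinary differential equations. J. Sci. Comput. 73, 691–711 (2017).
5. J. Donelson, E. Hansen: Cyclic composite multistep predictor-corrector methods. SIAM J. Numer. Anal. 8, 137–157 (1971).
6. C. W. Gear, D. S. Watanabe: Stability and convergence of variable order multistep methods. SIAM J. Numer. Anal. 11, 1044–1058 (1974).
7. R. D. Grigorieff: Stability of multistep-methods on variable grids. Numer. Math. 42, 359–377 (1983).
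8. E. Hairer, S. P. Nørsett, G. Wanner: Solving Ordinary Differential Equations I, 2nd edn. Springer (1993).
9. D. Jando: Efficient goal-oriented global error estimators for BDF methods using discrete adjoints. J. Comput. Appl. Math. 316, 195–212 (2017).
10. V. Jurdjevic: Geometric Control Theory. Cambridge University Press (1997).
11. A. Sandu: Reverse automatic differentiation of linear multistep methods. In: Advances in Automatic Differentiation, Lect. Notes Comput. Sci. Eng. 64, 1–12. Springer (2008).
12. R. D. Skeel: Analysis of fixed-stepsize methods. SIAM J. Numer. Anal. 13, 664–685 (1976).
13. H. Yoshida: Construction of higher order symplectic integrators. Phys. Lett. A 150, 262–268 (1990).
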